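# Totality Proofs over Regular Worlds Are Sound and Relatively Complete for Non-Well-Founded Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-theorems about LF specifications are commonly established by showing that a relation is total in all the contexts described by a regular world. We determine which meta-theorems this method can establish when termination is no obstacle. We use an explicit calculus of totality proofs, modelled on Twelf and the logic $\mathcal M_2^+$. It has lemmas, worlds and auxiliary type families, and recursion in it may follow any well-founded, Horn-definable relation on numbers. For every signature and world, we show that a $\forall\exists$ formula is provable if and only if it holds in all *graph contexts*. These contexts may be infinite, and their blocks may refer to one another cyclically. Three consequences follow for the calculus. The exposure lemma of $F_{<:}$ has no proof in the usual world. Provability is $\Pi^1_1$-complete, even among true formulas. Finally, every world has a single strengthening in which exactly its true formulas are provable.

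## 1 Introduction

The logical framework LF [6] represents the syntax and derivations of a formal system by dependently typed $\lambda$-terms. Variables and hypotheses of the system become variables of LF, so a property of open expressions must be stated for a class of LF contexts. In Twelf, such a class is given by a *regular world*, a finite set of patterns for blocks of declarations.

Meta-theorems of the form $\forall\exists$ can be established in two related ways. Twelf checks that a logic program is total [17, 21]. The logics $\mathcal M_2$ and $\mathcal M_2^+$ use explicit rules for case analysis and recursion [19, 20]. Wang and Nadathur [23] connected the two by translating totality checks without worlds or lemmas into $\mathcal M_2$, and proposed treating worlds and lemmas next. Behind this programme lies the question of which meta-theorems these proof principles can establish.

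One limit is the termination order. Abel [1] discusses proof-theoretic restrictions on normalization proofs, and Sarnat and Schürmann [18] study a stronger order. Other limits are familiar from practice. A proof cannot traverse the context or test whether two of its variables differ. A world cannot relate the context to the arguments of a judgment [5]. Users respond by adding information to the world or by making contexts explicit [4]. To our knowledge, the statements that actually require a change of world have not been characterized.

This paper gives such a characterization for an explicit calculus of totality proofs. We remove the first limit by admitting every well-founded, Horn-definable order on numbers. The result is therefore a relative completeness theorem in the spirit of Cook [3]. It says that a formula is provable exactly when it remains true after we drop the requirement that contexts be finite and acyclic. There is no restriction on the order or the dependencies of the signature. Thus higher-order syntax and the inability to compare variables cause no incompleteness. What the calculus lacks is the fact that contexts are well founded.

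This lack makes an elementary lemma about $F_{<:}$ unprovable, whatever lemmas and orders are used. We also show that it can always be repaired by one uniform strengthening of the world. All these theorems concern the calculus of Section 3, and we make no claim about a particular implementation.

The proof draws on earlier ideas. We interpret codes of LF terms by a partial interpretation in the manner of Streicher [22], with environments resembling Crary's explicit contexts [4]. We obtain a countermodel from an infinite search, as Brotherston and Simpson [2] do for infinite descent. Ito and Tatsuta [8] show that provability in that system is $\Pi^1_1$-complete. Those results concern infinite first-order proofs and their intended semantics. Here the proofs are finite, and the semantics that matches them is not the intended one.

Section 2 recalls LF and defines graph contexts. Section 3 presents the calculus, and Section 4 proves it sound. Section 5 shows how a totality proof can reason about codes of LF terms. Section 6 uses this ability to prove completeness. Section 7 compares provability with truth, and Section 8 concludes.

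## 2 LF and Regular Worlds

This section fixes our notation for LF, introduces graph contexts, and describes a running example.

### 2.1 Syntax and Typing

We use canonical LF [7, 24]. Types and terms are given by

$$A ::= a\,M_1\ldots M_k \mid \Pi x{:}A.\,B \qquad\qquad M ::= h\,M_1\ldots M_k \mid \lambda x.\,M,$$

where $a$ is a type family and the head $h$ is a constant or a variable. A variable written alone stands for its $\eta$-expansion. The *target* of $\Pi\Gamma.\,a\,\vec M$ is $a$. The *shape* of a type is the simple type over family names obtained by erasing all indices. Substitution is hereditary. It is defined whenever shapes agree, and it commutes with renaming.

The term $\lambda x.M$ has type $\Pi x{:}A.B$ if $M$ has type $B$ given $x:A$. If $h:\Pi x_1{:}A_1\ldots\Pi x_k{:}A_k.P'$, then $h\,\vec M$ has the atomic type $P$ when each $M_l$ has type $A_l[M_1,\ldots,M_{l-1}]$ and $P'[\vec M]$ is identical to $P$. We write $t:\Gamma$ when the tuple $t$ is a well-typed substitution for the context $\Gamma$. To *raise* a variable $Y:B$ over $x:A$ is to replace it by $Y'\,x$, where $Y':\Pi x{:}A.B$.

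### 2.2 Worlds and Graph Contexts

A *schema* $L$ has the form $\mathsf{some}\ \Theta_L\ \mathsf{block}\ \Delta_L$, where $\Theta_L,\Delta_L$ is a valid context. A *world* is a finite set of schemas.

**Definition 2.1.** A *graph $W$-context* $\Phi$ is a finite or countable set of blocks. Each block $b$ has a schema $L\in W$, a well-shaped tuple $\theta_b$ of *arguments*, and its own *parameters*, whose types are $\Delta_L[\theta_b]$. We require that $\theta_b:\Theta_L$ when all the parameters of $\Phi$ are in scope.

The block $b$ *depends on* $b'$ if a parameter of $b'$ occurs in $\theta_b$. The context is *acyclic* if this relation has no cycle. It is *ordinary* if it is finite and acyclic.

Listing the blocks of an ordinary context in order of dependency gives a context of the regular world in the usual sense, and all such contexts arise in this way.

Typing in a graph context needs only the types of the parameters, which behave like constants. Substitution preserves typing by the usual proof [24]. That proof is an induction on shapes and terms, and does not use the order in which constants are declared.

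We also need the strengthening principle that underlies subordination [7]. Call a set $\mathcal A$ of families *closed* if only members of $\mathcal A$ are mentioned in the kinds of its members and in the types of the constants, parameters and variables in scope with target in $\mathcal A$.

**Lemma 2.2.** *If $\mathcal A$ is closed and the type of $M$ mentions only members of $\mathcal A$, then every head in $M$ has its target in $\mathcal A$.*

*Proof.* By induction on $M$. The types of its abstracted variables mention only members of $\mathcal A$. Its head has target in $\mathcal A$, so the same holds for the types of the arguments. ∎

### 2.3 Meta-Theorems

A *formula* has the form $\forall\Gamma_1\exists\Gamma_2$, where $\Gamma_1,\Gamma_2$ is a valid context. It *holds* in $\Phi$ if for every $t:\Gamma_1$ in $\Phi$ there is an $s:\Gamma_2[t]$ in $\Phi$. It is *true in $W$* if it holds in every ordinary $W$-context.

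For example, the types of $F_{<:}$ are represented by a family $\mathsf{tp}$ with constants $\mathsf{top}$, $\mathsf{arr}$ and $\mathsf{all}$. Bounds on type variables are recorded by a family $\mathsf{bnd}:\mathsf{tp}\to\mathsf{tp}\to\mathsf{type}$ with no constants. The world $W_{<:}$ has the one schema

$$\mathsf{some}\ (T:\mathsf{tp})\ \mathsf{block}\ (x:\mathsf{tp},\ d:\mathsf{bnd}\ x\ T).$$

*Exposure* replaces a variable by its bound until it reaches a type that is not a variable [14, §28.2]. Its family $\mathsf{exp}$ has an axiom $\mathsf{exp}\ T\ T$ for each of the three constructors that can head $T$, and the rule

$$\mathsf{bnd}\ X\ T\to\mathsf{exp}\ T\ U\to\mathsf{exp}\ X\ U.$$

The *exposure lemma* is $\forall (T{:}\mathsf{tp})\,\exists (U{:}\mathsf{tp},\,D{:}\mathsf{exp}\ T\ U)$. It is true in $W_{<:}$, by induction on the position of a variable in the context.

## 3 Explicit Totality Proofs

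We now present a calculus in the style of $\mathcal M_2^+$ whose rules are the steps of a totality check.

### 3.1 Sequents and Basic Rules

A *goal context* $\Psi$ is a finite graph context that may also contain typed *metavariables*. A substitution from $\Psi$ to a goal context or graph context sends each metavariable to a term of the instantiated type. It sends each block to a block with the same schema and the instantiated arguments. Different blocks may be sent to the same block.

A sequent has the form $W;\Psi;m\vdash\exists\Gamma$. The blocks of $\Psi$ have schemas in $W$, and the *measure* $m$ is a tuple of terms that controls recursion. Every lemma is a formula together with a world. There are four basic rules.

- **Witness.** If $s:\Gamma$ in $\Psi$, conclude $W;\Psi;m\vdash\exists\Gamma$.
- **Call.** If $\forall\Gamma_1\exists\Gamma_2$ is a lemma whose world includes $W$, and $t:\Gamma_1$ in $\Psi$, conclude $W;\Psi;m\vdash\exists\Gamma_2[t]$.
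- **Instance.** From $W;\Psi;m\vdash\exists\Gamma$ and a substitution $\gamma$ from $\Psi$ to $\Psi'$, conclude $W;\Psi';m[\gamma]\vdash\exists\Gamma[\gamma]$.
- **Cut.** From $W';\Psi,\Xi;m\vdash\exists\Gamma'$ and $W;\Psi,\Pi\Xi.\Gamma';m\vdash\exists\Gamma$, conclude $W;\Psi;m\vdash\exists\Gamma$.

In Cut, $W'\supseteq W$, and $\Xi$ is a possibly empty list of new $W'$-blocks. Each has its arguments over $\Psi$ and the preceding blocks. The context $\Pi\Xi.\Gamma'$ consists of the variables of $\Gamma'$ raised over the parameters of $\Xi$. Here and below, raising may omit a variable that cannot occur by Lemma 2.2, provided the result is well typed.

### 3.2 Case Analysis

The rule **Split** analyzes a metavariable $X:\Pi\Gamma'.P$ with $P$ atomic. The candidate heads are the constants, the variables of $\Gamma'$, and the parameters of a new block of each schema in $W$. The arguments of that block are new metavariables. For each candidate $h$, we replace $X$ by $\lambda\Gamma'.\,h\,\vec Y$, with new metavariables $\vec Y$ raised over $\Gamma'$, and unify $P$ with the type of $h\,\vec Y$.

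Unification uses the standard steps for higher-order patterns [10, 15]: decomposition, clash, deletion of identical sides, instantiation, pruning and the occurs check. Equations may be postponed. Parameters are rigid, with one special step. Two parameters clash if they differ in schema or in their place within the schema. Otherwise their blocks are identified, and the arguments of the two blocks are unified.

Split applies if each problem either fails or is completely solved by a well-typed substitution. It has one premise for each solved problem, obtained by applying the solution to the sequent.

One could add a *cycle test*, which discards a premise whose blocks depend on one another cyclically through rigid occurrences. This test is not part of the calculus. We say explicitly when it is allowed.

### 3.3 Recursion

The *numeric families* are a type $\mathsf{nat}$ of unary numerals and predicates on it defined by Horn clauses. No schema may declare a parameter with a numeric target. Their inhabitants are therefore the same in all contexts.

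Lemmas are arranged in a finite sequence of groups. Each lemma $\forall\Gamma_1\exists\Gamma_2$ with world $W$ has a measure $m$ over $\Gamma_1$ and a derivation of $W;\Gamma_1;m\vdash\exists\Gamma_2$. The derivation may call lemmas of earlier groups. It may call a lemma of its own group if the instantiated measure of that lemma is lexicographically below the current measure. For each component, the group uses one of two comparisons.

1. *Subterm order.* $M$ is below $N$ if it results from a proper subterm of $N$ by replacing bound variables with parameters. The subterm must not lie inside an argument of a metavariable.
2. *Declared order.* A tuple $\vec n'$ of numbers is below $\vec n$ if a term of type $\mathsf{lt}\ \vec n'\ \vec n$ is supplied. Here $\mathsf{lt}$ is a numeric family that defines a well-founded relation.

The well-foundedness of a declared order must be true, but it need not be proved. This is the only condition in the calculus that is not effective.

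**Definition 3.1.** A formula $F$ over $\Sigma$ is *provable in $W$* if it is a lemma in such a sequence, subject to two conditions.

1. The signature extends $\Sigma$ by new families and by constants whose targets are new.
2. The world of $F$ results from $W$ by appending parameters with new targets to the contexts $\Delta_L$.

The contexts $\Theta_L$ may not be changed, since that would put additional hypotheses on the context. Auxiliary lemmas may have any worlds.

### 3.4 Interpretation of the Rules

The rules correspond to the parts of totality checking as in [23]. Input coverage is a tree of splits, and immediate coverage by a clause is Instance. A premise of a clause is a Call under a Cut, with $\Xi$ holding its local assumptions. Output coverage splits the results of the call, and the outputs of the clause are given to Witness. A clause placed in a block is a case for a parameter. We do not model reduction declarations [13] or world subsumption beyond inclusion [7, 9].

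## 4 Soundness for Graph Contexts

None of the rules refers to an order on the blocks. We show that they are therefore sound for many more contexts than they were designed for.

**Theorem 4.1.** *If $F$ is provable in $W$, it holds in every graph $W$-context. If it is provable with the cycle test, it holds in every acyclic graph $W$-context.*

*Proof.* We show that each lemma holds in all the graph contexts of its world, treating the groups in order. The *value* of a ground measure consists of the sizes of its subterm components and the numbers in its other components. A recursive call lowers this value in a well-founded lexicographic order that does not depend on the context. We use induction on the value, for all contexts and all lemmas of the group at once.

An inner induction on derivations proves the following for each sequent $W';\Psi;m\vdash\exists\Gamma$. If $\gamma$ maps $\Psi$ to a graph $W'$-context $\Phi$ and $m[\gamma]$ has the current value, then $\Gamma[\gamma]$ is inhabited in $\Phi$.

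Witness and Instance follow by substitution. Call follows from the outer induction hypotheses.

For Cut, add fresh blocks for $\Xi[\gamma]$ to $\Phi$. The result is a graph context, and it is acyclic if $\Phi$ is. The first premise gives terms in it. No old block mentions the new parameters, so we may abstract over them, using Lemma 2.2 for those that are omitted. This extends $\gamma$ to the second premise.

For Split, the canonical term $X[\gamma]$ has a head that is a constant, a bound variable or a parameter of $\Phi$. Extend $\gamma$ by its arguments and, in the last case, by its block. This solves the corresponding unification problem. The standard steps preserve solutions because they concern only the structure of terms. The special step preserves them because a parameter belongs to only one block. Hence $\gamma$ factors through a premise. If $\Phi$ is acyclic, the cycle test does not discard that premise.

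Finally, a graph $W$-context becomes a context for the world of $F$ when we append the additional parameters. The families of $\Sigma$ form a closed set. By Lemma 2.2, the outputs of $F$ contain neither these parameters nor new constants. ∎

**Corollary 4.2.** *The exposure lemma is not provable in $W_{<:}$, even with the cycle test.*

*Proof.* Take blocks $(x_n:\mathsf{tp},\ d_n:\mathsf{bnd}\ x_n\ x_{n+1})$ for $n\ge0$. This graph context is acyclic. A term of type $\mathsf{exp}\ x_n\ U$ must use the rule for variables with the hypothesis $d_n$. It then contains a smaller term of type $\mathsf{exp}\ x_{n+1}\ U$. So no such term exists. ∎

## 5 Codes for LF Terms in Totality Proofs

Fix $\Sigma$, $W$ and $F=\forall\Gamma_1\exists\Gamma_2$. Our proof of $F$ will turn its inputs into numerical codes, search for a code of an output, and turn that code back into LF terms. This section constructs the lemmas that connect terms with codes. None of them assumes anything about the truth of $F$.

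### 5.1 Reasoning about Numbers

We freely use statements built from LF types by conjunction, disjunction, existential quantification and falsehood. Each is represented by a new family with one constant for each way of introducing it, and is eliminated by Split. A statement about every member of a finite list of numbers is represented by a family with two constants. It is introduced and eliminated by recursion on the list. Equality is a family whose only constant is reflexivity.

**Lemma 5.1.** *The recursively enumerable relations can be represented by numeric families so that every true statement*

$$\forall\vec n\,\Big(P(\vec n)\to\bigvee_i\exists\vec m\;Q_i(\vec n,\vec m)\Big)$$

*is provable in every world. Here $P$ is a conjunction of numeric families, the disjunction is finite, and each $Q_i$ is a conjunction of represented relations and equations.*

*Proof.* Represent a relation by the halting of a deterministic counter machine [11]. Configurations are tuples of numbers, and an unused control state counts as final. Steps and runs are defined by Horn clauses. A fixed number of splits shows that a configuration is final or has a successor.

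Suppose a machine halts on every $\vec n$ satisfying $P$. Declare $(\vec n,k')$ to be below $(\vec n,k)$ when $P(\vec n)$ holds, the machine reaches $k$ from the input $\vec n$, and $k$ steps to $k'$. This relation is Horn definable and well founded. Recursion along it proves that $P(\vec n)$ implies the existence of a halting run.

Apply this first to the machine that searches for $i$ and $\vec m$. Add its run and the value of $i$ to the hypotheses, and apply it again to the machine of each relation in $Q_i$.

Numeric hypotheses that are never satisfied provably imply falsehood. Indeed, we may declare a tuple to be below itself when they hold, which defines the empty relation, and recur. This handles the empty disjunction and impossible values of $i$. It also gives the equations, because a subterm recursion proves that two numbers are either equal or related by a Horn-defined inequality. ∎

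We may therefore compute with codes, use true facts about these computations, and recur along any well-founded, recursively enumerable relation on codes. Only finitely many instances of the lemma will be needed.

### 5.2 Objects, Codes and Denotations

To treat tuples as terms, add a new type $u$ with constants

$$\mathsf{in}:\Pi\Gamma_1.u,\qquad \mathsf{out}:\Pi\Gamma_1.\Pi\Gamma_2.u,\qquad \mathsf{arg}_L:\Pi\Theta_L.u\quad(L\in W).$$

Call the result $\Sigma_u$. Let $S$ contain the shapes of its families, of its constants, of the arguments of its kinds and of the variables of the schemas, together with all their subshapes. This set is finite.

Each shape $\tau$ has a *generic type* $G_\tau$ over a context $\Theta_\tau$. For a family $a$ of kind $\Pi\Theta_a.\mathsf{type}$, put $G_a=a\,\Theta_a$. For $\sigma\to\tau$, take $\Theta_\sigma$ followed by $\Theta_\tau$ raised over $x:G_\sigma$, and put $G_{\sigma\to\tau}=\Pi x{:}G_\sigma.G_\tau$. By induction on $\tau$, every type of shape $\tau$ is $G_\tau[\theta]$ for exactly one $\theta$. We can thus quantify over all the types of a given shape.

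For $\sigma\in S$, the *local schema* $L_\sigma$ is $\mathsf{some}\ \Theta_\sigma\ \mathsf{block}\ (x:G_\sigma)$. For each schema $L$, local or in $W$, add a family $\mathsf{blk}_L:\Pi\Theta_L.\Pi\Delta_L.\mathsf{type}$ with no constants. Append to the schema a *marker* $w:\mathsf{blk}_L\,\Theta_L\,\Delta_L$. We continue to write $\Delta_L$ for the part without the marker. Let $W^+$ consist of the marked schemas of $W$, and let $U$ consist of all the marked schemas.

A new type $\mathsf{obj}$ has list constructors and the constants

$$\mathsf{tp}_\tau:\Pi\Theta_\tau.\mathsf{obj}\qquad\text{and}\qquad\mathsf{ent}_L:\Pi\Theta_L.\Pi\Delta_L.\mathsf{obj}.$$

We write $\mathsf{tm}_\tau$ for $\mathsf{ent}_{L_\tau}$. If $A=G_\tau[\theta]$ and $M:A$, we put $\langle A\rangle=\mathsf{tp}_\tau\,\theta$ and $\langle M\rangle=\mathsf{tm}_\tau\,\theta\,M$. Lookup in a list is defined by the usual two clauses, and is provably functional. We write $\rho(i)$ for the entry at position $i$, counting from the right and from $0$.

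Let $\Lambda$ be a list of schemas. A list $\rho$ is an *environment for $\Lambda$* if each $\rho(i)$ has the form $\mathsf{ent}_L\,\theta\,\vec M$ with $L=\Lambda(i)$. It is *genuine* if each entry also comes with a term of type $\mathsf{blk}_L\,\theta\,\vec M$.

*Codes* are numbers that represent well-shaped canonical terms and types over $\Sigma_u$, with shapes in $S$, in de Bruijn notation. A variable is a triple $(i,L,j)$. It names the $j$th variable of $\Delta_L$ in the entry at position $i$. A binder records its shape $\sigma$ and adds a position with schema $L_\sigma$. A code is *over $\Lambda$* if its free variables agree with $\Lambda$.

The family $\mathsf{hd}\ \rho\ h\ o$ interprets heads. It relates the code of a constant $k$ to $\langle k\rangle$. It relates $(i,L,j)$ to $\langle M_j\rangle$ when $\rho(i)=\mathsf{ent}_L\,\theta\,\vec M$. The family $\mathsf{den}\ \rho\ c\ o$, read "$c$ denotes $o$ in $\rho$", has the following rules.

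$$\frac{\mathsf{hd}\ \rho\ h\ \langle X\rangle\qquad \mathsf{den}\ \rho\ c_l\ \langle N_l\rangle\ \text{ for each }l}{\mathsf{den}\ \rho\ (h\,\vec c)\ \langle X\,\vec N\rangle}\ \text{app}
\qquad
\frac{\Pi x{:}A.\ \mathsf{den}\ (\rho,\langle x\rangle)\ c\ \langle M\,x\rangle}{\mathsf{den}\ \rho\ (\lambda c)\ \langle M\rangle}\ \text{lam}$$

$$\frac{\mathsf{den}\ \rho\ c_l\ \langle N_l\rangle\ \text{ for each }l}{\mathsf{den}\ \rho\ (a\,\vec c)\ \langle a\,\vec N\rangle}\ \text{fam}
\qquad
\frac{\mathsf{den}\ \rho\ C\ \langle A\rangle\qquad \Pi x{:}A.\ \mathsf{den}\ (\rho,\langle x\rangle)\ C'\ \langle B\rangle}{\mathsf{den}\ \rho\ (\Pi C.C')\ \langle\Pi x{:}A.B\rangle}\ \text{pi}$$

There is one LF constant for each rule and applicable shape, and it quantifies over the arguments of the generic types. The form of the code is a numeric premise. In app, the term $X\,\vec N$ has atomic type.

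**Lemma 5.2.** *Let $E$ be a well-typed term or type over $\Sigma_u$ with shape in $S$. Suppose its free variables are among the components $\vec M$ of the entries of an explicitly given environment $\rho$, and let $\ulcorner E\urcorner$ be its code. Then $\mathsf{den}\ \rho\ \ulcorner E\urcorner\ \langle E\rangle$ is inhabited.*

*Proof.* By induction on $E$, using the rule for its outermost form. The numeric premises are true, and so are inhabited. ∎

The remaining lemmas of this section assert provability in $U$. Their variables are universally quantified, and their codes and environments are assumed to be over matching lists. We use two conventions in their proofs.

To work *under a new parameter* $x:A$ is to use Cut with one local block. By Lemma 2.2, numeric results need not be raised at all. Terms, objects, and derivations of equality, lookup, $\mathsf{hd}$ and $\mathsf{den}$ are raised over $x$ but not over its marker.

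To *invert* $\mathsf{den}\ \rho\ c\ o$, we use Instance to replace its indices by fresh metavariables and equations, and then split it. Lemma 5.1 discards every rule except the one that fits $c$. This leaves the premises of that rule and an equation between $o$ and the object in its conclusion. For lam, fam and pi, that object is a constant applied to distinct fresh metavariables, so instantiation solves the equation. The same happens for app if $o$ is a metavariable, or a constant applied to distinct metavariables. We treat the other uses of app where they arise. Derivations of $\mathsf{hd}$ are inverted in the same way.

### 5.3 Substitution and Uniqueness

A *code substitution* $s$ from $\Lambda'$ to $\Lambda$ assigns to each position of $\Lambda'$ a position of $\Lambda$ with the same schema. If that schema is $L_\sigma$, it may instead assign a term code of shape $\sigma$. It *denotes $\rho'$ in $\rho$* if $\rho(s(i))=\rho'(i)$ in the first case, and $s(i)$ denotes $\rho'(i)$ in $\rho$ in the second. A *renaming* assigns only positions.

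**Lemma 5.3.** *Provably, if $s$ denotes $\rho'$ in $\rho$ and $c$ denotes $o$ in $\rho'$, then $c[s]$ denotes $o$ in $\rho$.*

*Proof.* We give the argument first for renamings and then in general. The recursion is lexicographic. Its first component is the largest size of the shape of a term code in $s$, taken as $0$ for a renaming. Its second is the size of $c$. Invert the derivation for $c$.

For fam, recur on the arguments and reapply the rule. Do the same for app when the head is a constant or its position is sent to a position.

For the body of lam or pi, work under a new parameter $x$. Let $s^+$ fix the new position and shift the values of $s$. It denotes $(\rho',\langle x\rangle)$ in $(\rho,\langle x\rangle)$. This is immediate if $s$ is a renaming, and otherwise follows from the lemma for renamings. Recur on the body, and on the domain in the case of pi, and reapply the rule.

It remains to treat $c=h\,c_1\ldots c_k$ when $s$ sends the position of $h$ to a term code $\lambda^k d$. Here $o=\langle X\,\vec N\rangle$, and $\lambda^k d$ denotes $\langle X\rangle$ in $\rho$. By recursion, $c_l[s]$ denotes $\langle N_l\rangle$. Invert the derivation for $\lambda^k d$ and apply its premise, which is an LF function, to $N_1$. Continuing with $N_2,\ldots,N_k$ gives

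$$\mathsf{den}\ (\rho,\langle N_1\rangle,\ldots,\langle N_k\rangle)\ d\ \langle X\,\vec N\rangle.$$

Let $s'$ send the $k$ new positions to the codes $c_l[s]$ and the others to their positions in $\rho$. Its term codes have smaller shapes than $h$. Recursion shows that $d[s']$ denotes $o$ in $\rho$, and $d[s']$ is $c[s]$ by the definition of hereditary substitution. ∎

**Lemma 5.4.** *Provably, if $c$ denotes both $o$ and $o'$ in $\rho$, then $o=o'$ in each of the following cases:*

(a) *$c$ is not an abstraction;*

(b) *$o=\langle M\rangle$ and $o'=\langle M'\rangle$ for terms of the same type.*

*Proof.* We recur on $c$, with (a) before (b) for the same code. For (a), invert both derivations. In the case of app, functionality of lookup shows that the two heads denote the same object. Splitting this equation identifies the heads and their types. The first arguments then have the same type, so (b) identifies them. The second arguments now have the same type, and so on. The case of fam is the same without the head.

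For pi, part (a) identifies the domains. Under a new parameter it then gives a term of type $\Pi x.\ \mathsf{tp}_\tau(\theta\,x)=\mathsf{tp}_\tau(\theta'\,x)$, where $\theta$ and $\theta'$ are metavariables. Splitting this term gives pattern equations that identify $\theta$ with $\theta'$.

For (b), only abstractions remain. Their domains agree by assumption. Under a new parameter, (b) gives $\Pi x.\ \langle M\,x\rangle=\langle M'\,x\rangle$, and a split identifies $M$ with $M'$. ∎

### 5.4 Quoting Terms

The next lemma finds a code for any term. It does not try to recognize repeated parameters, so one block may occupy many positions of the environment.

**Lemma 5.5.** *For each $\tau\in S$, provably, every term $M$ whose type has shape $\tau$ has a code that denotes $\langle M\rangle$ in some genuine environment.*

*Proof.* These statements form one group, with the subterm order on $M$.

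If $\tau$ is atomic, split $M$. The indices of its generic type are distinct metavariables, so the split applies. In each case $M=h\,\vec N$, where $h$ is a constant of $\Sigma_u$ or a parameter. Quote the $N_l$ recursively and concatenate their environments. If $h$ is a parameter, add its block, whose marker makes the entry genuine. Move the derivations into the common environment by renaming, and apply app.

Now let $M:\Pi x{:}A.B$. Quote $M\,x$ under a new parameter $x$ with marker $w$. This gives a code $c$ and a list $\Lambda$, both independent of $x$, and an environment $\rho\,x$. Each entry of $\rho\,x$ has the form $\mathsf{ent}_L\,(\theta\,x)\,(\vec Y\,x)$, for metavariables $\theta$ and $\vec Y$. It comes with a term

$$Z:\Pi x.\Pi w.\ \mathsf{blk}_L\,(\theta\,x)\,(\vec Y\,x).$$

Split $Z$. The equations are patterns, and there are at most two cases. If the head is the bound variable $w$, the entry is $\langle x\rangle$. If the head is the marker of a block, the entry is that block. It is then genuine and independent of $x$.

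By recursion on $\Lambda$, collect the entries of the second kind into a genuine environment $\rho_0$. This also gives a renaming $\pi$ that, for all $x$, denotes $\rho\,x$ in $(\rho_0,\langle x\rangle)$. By Lemma 5.3 under a new parameter, $c[\pi]$ denotes $\langle M\,x\rangle$ in $(\rho_0,\langle x\rangle)$. The rule lam finishes the proof. ∎

### 5.5 Equality and Typing

A proof cannot test whether two entries are the same block, but it can learn that they are from the types of its inputs. We next describe exactly what it learns.

A *constraint* is either $\bot$ or a finite set of pairs of positions with equal schemas. A union involving $\bot$ is $\bot$. An environment $\rho$ *satisfies* $E$ if $E\ne\bot$ and $\rho(i)=\rho(i')$ for all $(i,i')\in E$.

We define $E{\downarrow}$ for leaving a binder. It is $\bot$ if $E$ is $\bot$ or pairs $0$ with a different position. Otherwise it results from deleting $(0,0)$ and decreasing all positions by one.

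**Lemma 5.6.** *Provably, $\rho$ satisfies $E{\downarrow}$ if and only if $(\rho,\langle x\rangle)$ satisfies $E$ under a new parameter $x:A$.*

*Proof.* The forward direction is immediate. For the converse, if $E=\bot$ we have a function into the empty family, and splitting it gives no cases. A pair of $0$ and $i+1$ gives a term of type $\Pi x.\ \langle x\rangle=e$, where the metavariable $e=\rho(i)$ is independent of $x$. Splitting this term gives no cases either. A pair $(i+1,i'+1)$ gives $\Pi x.\ e=e'$, and a split identifies $e$ with $e'$. ∎

The constraint $\mathrm{match}(c,c')$ compares two codes. It is $\bot$ if their outermost forms differ in anything other than the position of a head variable. Otherwise it is the union of the matches of corresponding immediate subcodes, with $\downarrow$ applied to the bodies of binders. If the heads are $(i,L,j)$ and $(i',L,j)$, we also include $(i,i')$.

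**Lemma 5.7.** *Let $\rho$ be genuine, and let $c$ and $c'$ denote $o$ and $o'$ in $\rho$. Provably, if $o=o'$ then $\rho$ satisfies $\mathrm{match}(c,c')$. For type codes, the converse is also provable.*

*Proof.* We recur on $c$. Keep $o=o'$ as a hypothesis, and invert both derivations with $o$ and $o'$ as distinct metavariables. In the case of app, also invert $\mathsf{hd}$. If the head is a variable, split the marker of its entry. This turns the components of the entry into the parameters of a block.

Now split $o=o'$. If the outermost forms differ in anything but a position, there is a clash. If both rules are app, the equation is

$$\mathsf{tm}_a\ \vec p\ (h\,\vec N)=\mathsf{tm}_a\ \vec p\,'\ (h'\,\vec N'),$$

where $h$ and $h'$ are rigid and $\vec N,\vec N'$ are distinct metavariables. The equations $\vec p=\vec p\,'$ need not be patterns, so we postpone them. Solving the last equation identifies $\vec N$ with $\vec N'$. If the heads are parameters, it also identifies their blocks and the arguments of those blocks, so the two entries are equal. The postponed equations now have identical sides and are deleted. For the other three rules, the equation simply identifies metavariables.

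In every case, corresponding subcodes now denote the same object, and we recur. For bodies we work under a new parameter, whose marker keeps the environment genuine, and use Lemma 5.6.

For the converse, take the equivalence relation generated by the match, and let $\pi$ send each position to the least member of its class. Then $\pi$ denotes $\rho$ in $\rho$, and $c[\pi]=c'[\pi]$. By Lemma 5.3 this code denotes both $o$ and $o'$, so Lemma 5.4(a) applies. ∎

A *table* $T$ assigns type codes of the appropriate shapes to some of the variables over $\Lambda$. It assigns to each constant the code of its type. It is *correct for $\rho$* if, for each $h$ in its domain, there is an $X:A$ such that $\mathsf{hd}\ \rho\ h\ \langle X\rangle$ holds and $T(h)$ denotes $\langle A\rangle$. For constants this follows from Lemmas 5.2 and 5.3.

Let $c$ be a term code whose free variables are in the domain of $T$, and let $C$ be a type code of the same shape. We run the typing rules and collect their comparisons:

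$$\mathrm{check}(T,\lambda c,\Pi C_1.C_2)=\mathrm{check}(T^+,c,C_2){\downarrow},$$

$$\mathrm{check}(T,h\,c_1\ldots c_k,C)=\mathrm{match}(B_k,C)\cup\bigcup_l\mathrm{check}(T,c_l,C_l).$$

In the first equation, $T^+$ shifts $T$ and gives the new variable the shifted type $C_1$. In the second, $B_0=T(h)$, and if $B_{l-1}=\Pi C_l.B'$ then $B_l=B'[c_l]$.

**Lemma 5.8.** *Let $\rho$ be genuine, let $T$ be correct for $\rho$, and let $C$ denote $\langle A\rangle$. Provably, $\rho$ satisfies $\mathrm{check}(T,c,C)$ if and only if $c$ denotes $\langle M\rangle$ for some $M:A$.*

*Proof.* Each direction is a recursion on $c$.

If $c$ is an abstraction, invert the derivation for $C$ and work under a new parameter. The extended environment is genuine, and $T^+$ is correct for it by Lemma 5.3. The claim follows by recursion and Lemma 5.6. We apply lam in one direction and invert it in the other.

Let $c=h\,c_1\ldots c_k$. Correctness of $T$ gives a term $X$ for $h$ whose type is denoted by $B_0$. Suppose we have $N_1,\ldots,N_{l-1}$ such that $B_{l-1}$ denotes the type $\Pi x{:}A_l.A'$ of $X\,N_1\ldots N_{l-1}$. Inversion shows that $C_l$ denotes $\langle A_l\rangle$. If $c_l$ denotes $\langle N_l\rangle$ with $N_l:A_l$, apply the second premise of pi to $N_l$. Lemma 5.3 then shows that $B_l$ denotes the type of $X\,N_1\ldots N_l$.

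Assume that $\rho$ satisfies the check. Recursion supplies each $N_l$ in turn. The converse in Lemma 5.7 shows that the type of $X\,\vec N$ equals $A$. The indices of $A$ are distinct metavariables, so we can split this equation. We finish with app.

Conversely, assume that $c$ denotes $\langle M\rangle$ with $M:A$. Inversion and functionality of lookup give $M=X\,\vec N$, with $c_l$ denoting $\langle N_l\rangle$. Recursion shows that $\rho$ satisfies the check of each $c_l$. Both $B_k$ and $C$ denote $\langle A\rangle$, so $\rho$ satisfies their match by Lemma 5.7. ∎

## 6 Totality Proofs from Validity in Graph Contexts

We now construct the proof of $F$. It quotes the inputs, then the arguments of the blocks found in them, then the arguments of the blocks found in those, and so on. At each stage it looks for a code of an output that is well typed using only the equalities learned so far. We first define the stages, then show that the search terminates, and finally assemble the derivation.

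### 6.1 Descriptions

**Definition 6.1.** A *description* $D$ consists of a list $\Lambda$ of schemas of $W$ and some codes of shape $u$ over $\Lambda$. The positions of $\Lambda$ are called *nodes*. There is a code $c_{\mathsf{in}}$ with head $\mathsf{in}$. For each node $\nu$ in some initial segment of $\Lambda$, there is a code $c_\nu$ with head $\mathsf{arg}_{\Lambda(\nu)}$. These nodes are *expanded*. A code is *ready* if all its free variables belong to expanded nodes.

An *expansion* of $D$ appends finitely many nodes and supplies a code for the oldest unexpanded node. If all the nodes are expanded, the only expansion of $D$ is $D$.

Nodes keep their identity when the list grows. We leave the resulting renamings, and the uses of Lemma 5.3 for them, implicit.

The table $T_D$ gives types to the variables of each expanded node $\nu$. Take the code of the type declared in $\Delta_{\Lambda(\nu)}$, substitute the arguments of $c_\nu$ for $\Theta_{\Lambda(\nu)}$, and let the variables of the block refer to $\nu$.

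The constraint $E_D$ is the least equivalence relation on nodes with the following properties.

- **(E1)** It includes $\mathrm{check}(T_D,c,u)$ for each ready code $c$ of $D$.
- **(E2)** It includes $\mathrm{match}(c_\nu,c_{\nu'})$ whenever it relates two expanded nodes $\nu$ and $\nu'$.

If one of these constraints is $\bot$, we put $E_D=\bot$. Both $T_D$ and $E_D$ are computable. Under expansion, $T_D$ grows, and $E_D$ grows or becomes $\bot$.

For example, consider inputs $X$, $T$ and $d:\mathsf{bnd}\ X\ T$ in $W_{<:}$. Quoting gives $X$ and $d$ different nodes. Once the code of the inputs is ready, checking the type of $d$ shows that these nodes stand for the same block.

An environment $\rho$ *realizes $D$ at $t:\Gamma_1$* if it is genuine for $\Lambda$ and the following hold. The code $c_{\mathsf{in}}$ denotes $\langle\mathsf{in}\ t\rangle$. For each expanded $\nu$ with $\rho(\nu)=\mathsf{ent}_L\,\theta\,\vec x$, the code $c_\nu$ denotes $\langle\mathsf{arg}_L\,\theta\rangle$.

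For a code $k\,\vec c$ with a constant head, inverting app and then $\mathsf{hd}$ leaves the object $\langle k\,\vec N\rangle$, where $\vec N$ are fresh metavariables denoted by $\vec c$. Decomposition therefore lets us pass from each of these codes to its components.

**Lemma 6.2.** *Provably, if $\rho$ realizes $D$, then $T_D$ is correct for $\rho$ and $\rho$ satisfies $E_D$.*

*Proof.* Let $\nu$ be expanded, with $\rho(\nu)=\mathsf{ent}_L\,\theta\,\vec x$. By Lemma 5.2, the codes of the types in $\Delta_L$ denote those types in the environment $(\langle\theta_1\rangle,\ldots,\langle\theta_k\rangle,\rho(\nu))$. The substitution that defines $T_D$ denotes this environment in $\rho$. Lemma 5.3 gives correctness.

Next, recur on the finitely many steps that generate $E_D$. Equality of objects is an equivalence relation. The constraints in (E1) are satisfied by Lemma 5.8. For (E2), splitting $\rho(\nu)=\rho(\nu')$ identifies the arguments of the two entries. Then $c_\nu$ and $c_{\nu'}$ denote the same object, and Lemma 5.7 applies. ∎

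### 6.2 Termination of the Search

A *solution* of $D$ is a ready code $d$ with head $\mathsf{out}$ whose first arguments are those of $c_{\mathsf{in}}$, such that $\mathrm{check}(T_D,d,u)$ is a set of pairs included in $E_D$.

A pair $(D,n)$ is *finished* if $E_D=\bot$ or $D$ has a solution with at most $n$ symbols, counting a variable as one symbol. This is decidable. Put

$$(D',n+1)\prec(D,n)$$

when $(D,n)$ is not finished and $D'$ is an expansion of $D$. The next lemma is an argument about the calculus, and is not carried out within it.

**Lemma 6.3.** *If $F$ holds in every graph $W$-context, then $\prec$ is well founded.*

*Proof.* Suppose that $(D_0,n)\succ(D_1,n+1)\succ\cdots$ is infinite. No $E_{D_k}$ is $\bot$, and every node is eventually expanded. Let $T$ be the union of the tables, and let $\sim$ be the union of the relations $E_{D_k}$. This is an equivalence relation, and it relates only nodes with the same schema.

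Form a set $\Phi$ with one block for each class $[\nu]$. For a code $c$, let $\bar c$ be the expression obtained by replacing each free variable $(\nu,L,j)$ with the $j$th parameter of $[\nu]$. By induction on codes,

$$\bar c=\bar c'\quad\text{if and only if}\quad\mathrm{match}(c,c')\text{ is a set included in }\sim \tag{1}$$

for codes of the same shape. In this induction, each bound variable is related only to itself, as the definition of $\downarrow$ requires.

Give $[\nu]$ the arguments of $\bar c_\nu$. By (E2) and (1), these do not depend on the choice of $\nu$ in its class. Hereditary substitution commutes with renaming, so $\overline{T(h)}$ is the type of $\bar h$ in $\Phi$. For the same reason, the types computed by $\mathrm{check}$ are mapped to those computed by the typing rules. Induction on $c$, using (1) for the comparisons, gives

$$\bar c:\bar C\text{ in }\Phi\quad\text{if and only if}\quad\mathrm{check}(T,c,C)\text{ is a set included in }\sim. \tag{2}$$

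Every code is eventually ready. By (E1) and (2), the arguments of each block are well typed, so $\Phi$ is a graph $W$-context. Likewise $\bar c_{\mathsf{in}}=\mathsf{in}\ t$ for some $t:\Gamma_1$. By Lemma 2.2, these tuples use only constants of $\Sigma$.

By assumption there is an $s:\Gamma_2[t]$ in $\Phi$. Choose a node for each block that occurs in $s$. This gives a code $d$ whose first arguments are those of $c_{\mathsf{in}}$, with $\bar d=\mathsf{out}\ t\ s$. Its shapes lie in $S$, since $S$ contains the shapes of all heads and their subshapes. By (2), its check is a finite subset of $\sim$.

For large $k$, the code $d$ is ready in $D_k$, its check is included in $E_{D_k}$, and it has at most $n+k$ symbols. Then $(D_k,n+k)$ is finished, a contradiction. ∎

### 6.3 Correctness of the Construction

We can now prove the main theorem.

**Theorem 6.4.** *Let $\Sigma$ be any LF signature, $W$ any world over it, and $F=\forall\Gamma_1\exists\Gamma_2$ a formula. Then $F$ is provable in $W$, in the sense of Definition 3.1 and thus with declared orders, if and only if it holds in every graph $W$-context.*

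*Proof.* One direction is Theorem 4.1. For the other, Lemmas 6.3 and 5.1 make $\prec$ available as a declared order. We prove the following statement in $W^+$, by recursion on $(D,n)$:

> For all $t:\Gamma_1$ and all $D$, $n$ and $\rho$, if $\rho$ realizes $D$ at $t$, then $\Gamma_2[t]$ is inhabited.

The earlier lemmas can be called because $U\supseteq W^+$. Moreover, a genuine environment in $W^+$ has no entry with a local schema, since splitting its marker gives no cases. Lemma 5.1 gives three possibilities.

1. $E_D=\bot$. Lemma 6.2 gives falsehood.

2. $D$ has a solution $d$. By Lemma 6.2, $T_D$ is correct and $\rho$ satisfies the check of $d$. By Lemma 5.8, $d$ denotes a term of type $u$. Inversion shows that this term is $\mathsf{out}\ t'\ s$, with $s:\Gamma_2[t']$. The components of $t'$ and $t$ are denoted by the same codes. Lemma 5.4(b) identifies them from left to right. We give $s$ to Witness.

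3. $(D,n)$ is not finished. If some node is unexpanded, take the oldest one, and use Lemma 5.5 to quote the arguments in its entry. Append the resulting environments to $\rho$. Renaming and app give an expansion $D'$ realized at $t$. If every node is expanded, put $D'=D$. In either case $(D',n+1)\prec(D,n)$, and Lemma 5.1 supplies the evidence for the recursive call.

To derive $F$, quote the components of $t$ and concatenate the environments. This realizes a description with no expanded nodes, and we call the statement above with $n=0$.

The construction uses finitely many families, constants and lemmas. Every new constant has a new target, and $W^+$ only appends markers to $W$. The conditions of Definition 3.1 are therefore met. ∎

## 7 Provability and Truth

Theorem 6.4 lets us compare provability with truth in ordinary contexts. We show when the two agree, how far apart they can be, and how to bring them together.

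### 7.1 Well-Founded Contexts

**Lemma 7.1.** *If $F$ is true in $W$, it holds in every graph $W$-context that has no infinite chain of dependencies.*

*Proof.* The inputs mention finitely many blocks, and each block depends on finitely many others. By König's lemma, the blocks reachable from the inputs form a finite set, which is acyclic. This is an ordinary context in which the inputs are well typed. It contains outputs, and these remain well typed in the whole context. ∎

**Corollary 7.2.** *If the arguments of $W$-blocks cannot contain parameters, then $F$ is provable in $W$ if and only if it is true in $W$.*

This follows from Theorem 6.4 and Lemma 7.1, since there are no dependencies. It covers the empty world over every signature. It also covers the usual typing world of the simply typed $\lambda$-calculus, whose only argument is an object-level type.

### 7.2 The Complexity of Provability

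Truth in a world is a $\Pi^0_2$ property. Provability with declared orders is much more complex.

**Theorem 7.3.** *The set of triples $(\Sigma,W,F)$ such that $F$ is provable in $W$ is $\Pi^1_1$-complete. The hardness holds even for triples in which $F$ is true in $W$.*

*Proof.* Graph contexts can be coded by sets of numbers. Being such a code, and satisfying $F$, are arithmetical conditions. Theorem 6.4 gives the upper bound.

The well-foundedness of a primitive recursive tree $\mathcal T$ of finite sequences of numbers is $\Pi^1_1$-complete [16, Ch. 16]. Given $\mathcal T$, define by Horn clauses the relations $\mathsf{off}\ s$, meaning $s\notin\mathcal T$, and $\mathsf{ext}\ s\ n\ s'$, meaning that $s'$ is $s$ followed by $n$. Add a type $\mathsf{pt}$ with one constant $\mathsf{end}$, and a family $\mathsf{nxt}$ with no constants. Take the schema

$$\mathsf{some}\ (n:\mathsf{nat},\ y:\mathsf{pt})\ \mathsf{block}\ (x:\mathsf{pt},\ d:\mathsf{nxt}\ x\ n\ y).$$

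Give a family $\mathsf{esc}$ the three rules

$$\mathsf{esc}\ s\ \mathsf{end},\qquad \mathsf{off}\ s\to\mathsf{esc}\ s\ x,\qquad \mathsf{nxt}\ x\ n\ y\to\mathsf{ext}\ s\ n\ s'\to\mathsf{esc}\ s'\ y\to\mathsf{esc}\ s\ x.$$

Let $F$ say that $\mathsf{esc}\ \epsilon\ x$ is inhabited for every $x:\mathsf{pt}$, where $\epsilon$ is the empty sequence.

In a graph context, following $\mathsf{nxt}$ from $x$ determines a unique sequence of numbers. The type $\mathsf{esc}\ \epsilon\ x$ is inhabited exactly when that sequence is finite or leaves $\mathcal T$. In an ordinary context it is always finite, so $F$ is true. Every infinite sequence occurs in some graph context. By Theorem 6.4, $F$ is provable exactly when $\mathcal T$ has no infinite branch. ∎

### 7.3 Strengthening the World

When a proof needs an invariant of the context, a familiar remedy is to add evidence for it to the arguments of the schemas. Corollary 4.2 shows that a change of world can be necessary. We show that one such change suffices for all formulas.

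Build $\mathsf{den}$ as in Section 5.2, leaving out $\mathsf{in}$ and $\mathsf{out}$ so that nothing depends on $F$. For $L\in W$, add a family $\mathsf{rk}_L:\Pi\Theta_L.\Pi\Delta_L.\,\mathsf{nat}\to\mathsf{type}$ with no constants. Define $\mathsf{low}\ n\ \rho$ inductively to say that every entry of the list $\rho$ has the form $\mathsf{ent}_L\,\theta\,\vec x$, with $\mathsf{rk}_L\,\theta\,\vec x\,n'$ for some $n'<n$. The *ranked world* $W^r$ replaces each $L$ by

$$\mathsf{some}\ \big(\Theta_L,\ n,\ \rho,\ c,\ e_1{:}\,\mathsf{den}\ \rho\ c\ \langle\mathsf{arg}_L\,\Theta_L\rangle,\ e_2{:}\,\mathsf{low}\ n\ \rho\big)\ \ \mathsf{block}\ \big(\Delta_L,\ r{:}\,\mathsf{rk}_L\,\Theta_L\,\Delta_L\,n\big).$$

We call $n$ the *rank* of the block.

**Theorem 7.4.** *Every ordinary $W$-context extends to an ordinary $W^r$-context. A formula over $\Sigma$ is true in $W$ if and only if it is provable in $W^r$.*

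*Proof.* List an ordinary context in order of dependency. For each block, let $n$ be its place in the list and let $\rho$ consist of the earlier blocks. Lemma 5.2 supplies $c$ and $e_1$, and the earlier parameters $r$ supply $e_2$. This proves the first claim. By Theorem 4.1 and Lemma 2.2, a formula provable in $W^r$ is therefore true in $W$.

Conversely, let $F$ be true in $W$, and let $\Phi$ be a graph $W^r$-context. Erasing the added arguments and parameters gives a graph $W$-context $\Phi_0$, by Lemma 2.2.

An induction on derivations shows that if $\mathsf{den}\ \rho\ c\ \langle M\rangle$ is inhabited, every parameter of $M$ occurs in the components $\vec x$ of some entry of $\rho$. The only inhabitants of the families $\mathsf{rk}_L$ are the parameters $r$. So $e_1$ and $e_2$ ensure that each block of $\Phi_0$ depends only on blocks of smaller rank. By Lemma 7.1, $F$ holds in $\Phi_0$, and by Lemma 2.2 it holds in $\Phi$. Theorem 6.4, applied to $W^r$, makes it provable. ∎

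## 8 Conclusions and Future Work

We have characterized the meta-theorems that have totality proofs over a regular world, relative to the well-foundedness of orders on numbers. They are the formulas that hold in all graph contexts. Such a proof therefore establishes more than it states, since it also covers infinite and mutually recursive assumptions. For the same reason, a true formula that depends on the well-foundedness of contexts has no proof in its original world. Adding ranks to the world removes this obstacle.

Some questions remain. With the cycle test we have proved soundness for acyclic contexts, but no exact characterization. We have not determined which open-world formulas are provable with subterm orders alone. It would also be useful to know whether graph contexts describe the limits of logics that quantify over contexts explicitly, such as that of Nadathur and Southern [12].
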